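\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,hyperref}

\newcommand{\diff}{\mathsf{diff}}
\newcommand{\diag}{\mathsf{diag}}
\newcommand{\tr}{\mathsf{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Sharp Detection Exponents for Metropolis-Hastings\\ Diffusion Distance on Stochastic Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighill and Williams proposed a permutation test for spatial clustering whose statistic, the diffusion distance, counts the Metropolis-Hastings steps needed to bring the data within a tolerance of uniform. In simulations on a stochastic block model it was more powerful than Moran's $I$. We determine how large this advantage can be made. We study the $\ell_2$ test in their model: two equal classes, uniform noise, and a shift on one class. Suppose that the graph has $N$ nodes, mean degree $\log N\ll d\ll N$, and class contrast $\theta$ with $d\theta^2\sim2\beta\log N$ for a fixed $\beta>0$. Then the smallest detectable shift is $N^{-(1+\min\{\beta,1\})/4+o(1)}$. The lower bound holds for every tolerance, including one chosen from the graph and the unordered data values. Moran's $I$ has exponent $1/4$, so the gain in exponent vanishes as $\beta\to0$. The loss comes from rejected moves at nodes of low degree. In the same regime we compute the exponent for every monotone acceptance rule with a left derivative at $1$. The Metropolis rule, although Peskun-optimal, has the worst exponent. An explicit local rule detects every shift much larger than $N^{-1/2}$, and no symmetric chain does better. We also find the Metropolis exponent when $d\sim b\log N$ with $b>1$ and the contrast is fixed.
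\end{abstract}

\section{Introduction}

Data on a map or a network can look like noise locally and still have a trend at a large scale. Moran's $I$~\cite{Moran} compares neighboring values, so it may miss such a trend. Weighill and Williams~\cite{WW} proposed to let the data diffuse under a Metropolis-Hastings chain and to record the number of steps needed to come within a tolerance $\epsilon$ of the uniform distribution. They compared this \emph{diffusion distance} with Moran's $I$ on a stochastic block model in which the values on one class are shifted by $\alpha$, and found it more powerful.

Their experiment has $40$ nodes and two values of $\epsilon$. It leaves open how weak a shift the test can detect on a large graph when $\epsilon$ is tuned as well as possible. One might expect a small tolerance to isolate the slowest mode of the chain, and this mode to separate the two classes. The test would then detect shifts of order $N^{-1/2}$, as a comparison of the two class means does.

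We show that this can fail by a power of $N$. A node of low degree rejects an unusually large share of its proposals, so it releases its mass slowly. Call it a \emph{trap} if it releases mass more slowly than the imbalance between the classes decays. When there are $K\ge1$ traps, the noise stored in them hides all shifts below about $K^{1/4}N^{-1/2}$, whatever the tolerance. In the regimes we study, $K$ is about $N^{1-\kappa}$ for an explicit $\kappa>0$, and the smallest detectable shift is
\[
N^{-(1+\min\{\kappa,1\})/4+o(1)}.
\]
This is our main result, Theorem~\ref{thm:main}. If the mean degree satisfies $\log N\ll d\ll N$ and the contrast satisfies $d\theta^2\sim2\beta\log N$, then $\kappa=\beta/\gamma^2$. Here $\gamma\in[0,1]$ is the logarithmic slope of the acceptance rule just to the left of $1$. The Metropolis rule has $\gamma=1$ and Barker's rule has $\gamma=1/2$.

The formula suggests a repair. The chain that crosses the edge $ij$ with probability
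\[
\min\Bigl\{\frac1{\max(d_i,d_j)},\ \frac1{2\min(d_i,d_j)}\Bigr\}
\]
uses the same local information as the Metropolis chain, and it has $\gamma=0$. We prove that it detects all shifts $\alpha\gg N^{-1/2}$ when $7\log N\le d\ll N$ and $d\theta^2\to\infty$, and that no symmetric chain improves on this rate (Theorem~\ref{thm:capped}). Moran's $I$ requires $\alpha$ of order $(Nd\theta^2)^{-1/4}$ (Proposition~\ref{prop:moran}).

\subsection{Related work}

\paragraph{Diffusion distance.}
The paper~\cite{WW} computes two moments of the squared deviation under permutation and deduces a bound on the null tail of diffusion distance. Its evidence on power is numerical. We know of no earlier theorem on the power of this test.

\paragraph{Quadratic tests on graphs.}
A chi-square test in $K$ dimensions needs a signal of norm $K^{1/4}$; see Ingster and Suslina~\cite{IS}. This classical fact explains the form of our exponent. Sharpnack, Rinaldo and Singh~\cite{SRS} analyze a test built from a Laplacian filter under Gaussian noise, and Fuchs-Kreiss and Levin~\cite{FL} test for correlation between network structure and node covariates. Our task is to identify the effective dimension for a random Hastings chain, uniformly in the number of steps, and to do so conditionally on the observed values.

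\paragraph{Spectra of random graphs.}
Bandeira~\cite{Ban} showed that the diagonal governs the largest eigenvalue of many random Laplacians. Kawamoto and Kabashima~\cite{KK} studied localized eigenvectors as an obstacle to spectral partitioning. Closest to our spectral analysis is the work of Deng, Ling and Strohmer~\cite{DLS}. At logarithmic degree our condition $\kappa>1$ is their condition (A1), which separates the second and third eigenvalues of the unnormalized Laplacian. Our main lower bound concerns the other side of this condition. We adapt the leave-one-out method and the row concentration estimate of Abbe, Fan, Wang and Zhong~\cite{AFWZ}; the method is also used in~\cite{DLS}.

\paragraph{Acceptance rules.}
The rules we compare belong to the family of Hastings~\cite{Has}, which includes Barker's~\cite{Bar}. Peskun~\cite{Pes} proved that the Metropolis rule minimizes asymptotic variance in this family. Our results show that the ranking for this testing problem is different.

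\subsection{Limitations}

Our results are asymptotic. They concern the $\ell_2$ test on block models with two equal classes and uniform noise, and they make no claim about planar geographic graphs. The lower bounds apply to diffusion distance and Moran's $I$, not to arbitrary tests. When $\kappa\le1$ we find the threshold only up to a factor $N^{o(1)}$, and the tolerance attaining it uses $d$ and $\theta$. None of the tolerances we construct uses the class labels.

\section{Preliminaries}

Vectors are row vectors. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Set $\tau=\mathbf1/N$, $\ee=\mathbf1/\sqrt N$ and $\Pi=\Id-\ee^\top\ee$. Limits are taken as $N\to\infty$ through even integers, and ``w.h.p.'' means with probability tending to $1$. The letter $C$ denotes positive constants independent of $N$, which may change from line to line.

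\subsection{The block model}

Split the nodes into classes $\mathcal C_+$ and $\mathcal C_-$ of size $N/2$. Put $\sigma_i=\pm1$ on $\mathcal C_\pm$ and $u=\sigma/\sqrt N$. The graph $G$ contains each edge $ij$ independently with probability
\[
p_{ij}=\frac dN(1+\theta\sigma_i\sigma_j),\qquad 0<\theta<1.
\]
Its adjacency matrix is $A$ and its degrees are $d_i$. We assume throughout that
\begin{equation}\label{eq:standing}
d/\log N\to b\in(1,\infty],\qquad d=o(N),\qquad \eta:=(d\theta^2)^{-1/2}\to0.
\end{equation}

As in~\cite[Section 5.1]{WW}, node $i$ receives the value $U_i+\alpha1_{\{\sigma_i=1\}}$. The $U_i$ are uniform on $[0,1]$ and independent of each other and of $G$, and $0\le\alpha\le1$. Dividing the values by their sum $S$ gives a probability vector $f$. With $\xi_i=U_i-\frac12$, put
\[
X=\xi+\tfrac\alpha2\sigma\in[-1,1]^N,\qquad\text{so that}\qquad f-\tau=X\Pi/S.
\]

\subsection{Hastings chains}

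A \emph{monotone rule} is a fixed nondecreasing function $\phi:(0,\infty)\to(0,1]$ with $\phi(t)=t\phi(1/t)$. Applied to random walk proposals with a uniform target, it gives the symmetric stochastic matrix
\[
P_{ij}=\frac{\phi(d_i/d_j)}{d_i}\quad\text{on edges }ij,\qquad P_{ii}=1-\sum_{j\ne i}P_{ij},
\]
whose other entries are zero. Write $a=\phi(1)$. Since $\phi(t)/t=\phi(1/t)$ is nonincreasing, $\log\phi$ is $1$-Lipschitz in $\log t$. In particular $\phi$ is locally Lipschitz, and the \emph{slope} $\gamma=\phi'(1^-)/a$ lies in $[0,1]$ when it exists. Three examples are
\[
\begin{array}{lll}
\text{Metropolis:}&\phi(t)=\min\{1,t\},&\gamma=1,\\
\text{Barker:}&\phi(t)=t/(1+t),&\gamma=1/2,\\
\text{capped at }c\in(0,1):&\phi(t)=\min\{1,\,t,\,c\max(1,t)\},&\gamma=0.
\end{array}
\]
Making a chain lazy multiplies $\phi$ by a constant and leaves $\gamma$ unchanged.

\subsection{Permutation tests}

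For a symmetric stochastic $P$, the $\ell_2$ diffusion distance of~\cite{WW} is
\[
\diff_\epsilon(f)=\min\{n\ge0:\|fP^n-\tau\|<\epsilon\},
\]
with $\min\emptyset=\infty$. Let $f_\pi$ be a uniformly random rearrangement of $f$, and let $\PP_\pi$ denote probability over $\pi$ alone. The $p$-value of a statistic $T$ is $\PP_\pi(T(f_\pi)\ge T(f))$. Let $\mathcal V$ be the unordered list of entries of $X$, and let $\mathcal F$ be the $\sigma$-field generated by $G$ and $\mathcal V$. Any $\mathcal F$-measurable tolerance gives a valid test.

\begin{definition}[Blindness and consistency]
A statistic $T$ is \emph{blind} if
\[
\sup_x\bigl|\PP(T(f)\ge x\mid\mathcal F)-\PP(T(f_\pi)\ge x\mid\mathcal F)\bigr|\to0\quad\text{in probability}.
\]
It is \emph{consistent} if, for each level $\ell\in(0,1)$, its $p$-value is at most $\ell$ w.h.p. A chain $P$ is \emph{blind} if the display holds for $T=\diff_\epsilon$ with the supremum also taken over $\epsilon>0$. It is \emph{consistent} if for each $\ell$ some $\mathcal F$-measurable tolerance gives a $p$-value at most $\ell$ w.h.p.
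\end{definition}

For a blind chain, the level $\ell$ test has power at most $\ell+o(1)$ for every $\mathcal F$-measurable tolerance, even if ties are broken at random.

\section{Hastings chains on block models}

We first show that $P$ is close to the sum of a low-rank matrix and a diagonal matrix determined by the degrees. We then bound the overlap of $u$ with the slowest eigenvectors.

\subsection{Degrees and spectral bounds}

Put $W=A-\E A$, $z_i=d_i/d-1$ and $h(x)=x+(1-x)\log(1-x)$. The function $h$ is increasing and convex on $[0,1)$, with $h(x)\sim x^2/2$ at $0$ and $h(1^-)=1$. All degrees have the same law, with mean $d-o(1)$.

\begin{lemma}[Low degrees]\label{lem:deg}
Let $x=x_N>0$ satisfy $\limsup x<1$ and $dx^2\to\infty$. Then
\[
q:=\PP(d_i\le(1-x)d)=\exp\bigl(-(1+o(1))\,d\,h(x)\bigr).
\]
If $Nq\to\infty$, then w.h.p.\ at least $Nq/2$ nodes have degree at most $(1-x)d$.
\end{lemma}

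\begin{proof}
The upper bound on $q$ is Chernoff's inequality. For the lower bound, fix a small $\delta>0$ and multiply the edge probabilities at $i$ by $1-x'$, where $x'=(1+\delta)x$. By Chebyshev's inequality the event now has probability $1-o(1)$. The relative entropy of the new law with respect to the old one is
\[
\sum_j\bigl(p_{ij}h(x')+O(p_{ij}^2x'^2)\bigr)\le(1+C\delta+o(1))\,d\,h(x).
\]
By the data processing inequality it is also at least $(1-o(1))\log(1/q)-\log2$. Let $\delta\to0$.

Deleting the edge $ij$ enlarges the events at $i$ and $j$ and makes them independent. Their joint probability is therefore at most $(q/(1-p_{ij}))^2=(1+o(1))q^2$. The number of such nodes has variance at most $Nq+o(N^2q^2)$, which gives the last claim.
\end{proof}

\begin{lemma}[A regularity event]\label{lem:good}
For a suitable $C$, the following event $\mathcal G$ holds w.h.p.: $\|W\|\le C\sqrt d$, and for all $i$,
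\[
d/C\le d_i\le Cd,\qquad |z_i|\le C\sqrt{\log N/d},\qquad \sum_jA_{ij}|z_j|\le C\sqrt d.
\]
\end{lemma}

\begin{proof}
Lei and Rinaldo~\cite[Theorem 5.2]{LR} prove that $\|W\|\le C\sqrt D$ w.h.p.\ when edges are independent and $D\ge\max\{N\max p_{ij},\log N\}$. Take $D=2d$. The next two bounds follow from Chernoff's inequality and a union bound; the lower bound on $d_i$ uses $b\,h(1^-)>1$.

For the last bound, condition on the set $T$ of neighbors of $i$, with $|T|\le Cd$. Then
\[
\sum_{j\in T}|d_j-d|\le Cd+\max_{\varepsilon\in\{\pm1\}^T}\sum_{j\in T}\varepsilon_j\sum_{k\ne i}W_{jk}.
\]
For fixed signs, the double sum is a sum of independent centered variables, one per edge, bounded by $2$ and with total variance at most $Cd^2$. By Bernstein's inequality it exceeds $Ld^{3/2}$ with probability at most $\exp(-Ld/C)$ for $L\ge1$. A large constant $L$ permits a union bound over $2^{Cd}$ sign vectors and $N\le\exp(d)$ nodes.
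\end{proof}

We rescale $P$ so that $u$ is an approximate eigenvector with eigenvalue $1$. Define
\[
H=\frac{P-(1-a)\Id-a\,\ee^\top\ee}{a\theta},\qquad V_i=\frac{1-\phi(d_i/d)/a}{\theta},\qquad K(t)=\#\{i:V_i\ge t\}.
\]
The traps are the nodes with $V_i\ge1$. Note that $\ee H=0$. Let $\mu_1\ge\dots\ge\mu_{N-1}$ be the eigenvalues of $H$ on $\ee^\perp$, with orthonormal eigenvectors $v_k$, and put $m_k=\ip u{v_k}^2$. Then $\sum_km_k=1$. The corresponding eigenvalues of $P$ are $\lambda_k=\lambda(\mu_k)$, where
\[
\lambda(t)=1-a+a\theta t.
\]

\begin{proposition}[Decomposition of a Hastings chain]\label{prop:dec}
For every monotone rule, on $\mathcal G$,
\[
H=u^\top u+\diag(V)+E,\qquad\|E\|\le C\eta,\qquad\|uH-u\|\le C\eta.
\]
Moreover $\mu_1\le\max\{1,\max_iV_i\}+C\eta$, and $\lambda_k\ge-C\theta\eta$ for all $k$. For $t>0$,
\begin{equation}\label{eq:count}
K(t+C\eta)\le\#\{k:\mu_k\ge t\}\le1+K(t-C\eta).
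\end{equation}
\end{proposition}

\begin{proof}
For $x,y$ comparable to $d$, the function $\phi(x/y)/x$ has Lipschitz constant at most $C/d^2$. Hence, for $i\ne j$,
\begin{equation}\label{eq:R}
P_{ij}=\frac adA_{ij}+R_{ij},\qquad|R_{ij}|\le\frac CdA_{ij}(|z_i|+|z_j|).
\end{equation}
Put $R_{ii}=0$ and $Z=\diag(|z_i|)$. Since $z_i=(\mathbf1W)_i/d+O(1/N)$, we have $\|z\|\le C\sqrt{N/d}$. Therefore
\begin{equation}\label{eq:Rnorm}
\|R\|\le\frac Cd\|ZA\|\le\frac Cd\bigl(\|z\|_\infty\|W\|+\|Z\,\E A\|_F\bigr)\le\frac C{\sqrt d}.
\end{equation}
The last bound in Lemma~\ref{lem:good} gives
\[
P_{ii}=1-\frac1{d_i}\sum_jA_{ij}\phi(d_i/d_j)=1-\phi(d_i/d)+O(d^{-1/2}).
\]
Together with $\E A=d(\ee^\top\ee+\theta u^\top u)-\frac dN(1+\theta)\Id$, these estimates give the decomposition. Also $|V_i|\le C|z_i|/\theta$, so $\|uH-u\|\le\|V\|/\sqrt N+\|E\|\le C\eta$.

The bound on $\mu_1$ follows by writing $H$ in blocks along $u$ and $u^\perp$. The bound on $\lambda_k$ holds because $\mu_k\ge\min_iV_i-C\eta$ and $\lambda(V_i)=1-\phi(d_i/d)\ge0$. Weyl's inequality and rank-one interlacing give~\eqref{eq:count}.
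\end{proof}

\subsection{Traps and slow modes}

\begin{definition}[Critical regimes]\label{def:crit}
In addition to~\eqref{eq:standing}, suppose that $d\theta^2/(2\log N)\to\beta\in(0,\infty)$. We consider two regimes.
\begin{itemize}
\item[(A)] $b=\infty$ and $\phi$ is a monotone rule with slope $\gamma$. Put $\kappa=\beta/\gamma^2$, with $\kappa=\infty$ if $\gamma=0$.
\item[(B)] $b<\infty$, $\theta\to\theta_0\in(0,1)$ and $\phi$ is the Metropolis rule. Put $\kappa=b\,h(\theta_0)$.
\end{itemize}
\end{definition}

For the rest of this section we work in one of these regimes, with $\kappa<\infty$. On $\mathcal G$ we then have $|z_i|\le C\theta$, so $\|V\|_\infty$ and $\|H\|$ are bounded. Define
\[
J(t)=\kappa t^2\quad\text{in (A)},\qquad J(t)=b\,h(\theta_0t)\ \text{ for }t<1/\theta_0\quad\text{in (B)}.
\]
On $t\ge0$ this function is smooth, convex and strictly increasing, with $J(0)=0$ and $J(1)=\kappa$. It takes the value $1$ at an interior point $t_*$ of its domain.

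For fixed $t>0$, the event $V_i\ge t$ has the form $d_i\le(1-x)d$, where $x\sim\theta t/\gamma$ in (A) and $x=\theta t$ in (B). By Lemma~\ref{lem:deg} it has probability $N^{-J(t)+o(1)}$. Thus, for fixed $\delta>0$, w.h.p.
\begin{equation}\label{eq:K}
K(t)\le N^{1-J(t)+\delta},\qquad\text{and}\qquad K(t)\ge N^{1-J(t)-\delta}\ \text{ if }t<t_*.
\end{equation}

Proposition~\ref{prop:dec} shows that the eigenvectors with $\mu_k\ge1+\delta$ have total overlap $O(1/\log N)$ with $u$. For a lower bound on power we need to save a power of $N$. This requires an entrywise estimate, which is proved in Appendix~\ref{app:res}.

\begin{lemma}[Entrywise resolvent bound]\label{lem:res}
For each $s\in(0,1]$ there is $C_s$ such that, for all large $N$ and all complex $\zeta$ with $|\mathrm{Im}\,\zeta|=s$,
\[
\E\bigl[1_{\mathcal G}\|u(\zeta-H)^{-1}\|_\infty\bigr]\le C_s/\sqrt N.
\]
\end{lemma}

\begin{lemma}[Overlap above a fixed level]\label{lem:overlap}
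Fix $t>t'>1$ and $\delta>0$. Then w.h.p.\ $\sum_{\mu_k\ge t}m_k\le N^{\delta-1}K(t')$.
\end{lemma}

\begin{proof}
Let $t''=(t+t')/2$ and $L=(t-t'')^{-2}\log N$. Let $B\ge t+1$ be a constant that bounds $\|H\|$ on $\mathcal G$. Let $\chi(x)$ be the Gaussian density proportional to $\exp(-Lx^2)$, and define the entire function
\[
g(\zeta)=\int_t^B\chi(\zeta-x)\,dx.
\]
For large $N$ we have $g\ge1/3$ on $[t,B]$ and $0\le g\le1/N$ on $(-\infty,t'']$. The integral of $|g|$ along either line $\mathrm{Im}\,\zeta=\pm s$ is at most $B\exp(Ls^2)$. Choose a constant $s$ with $\exp(Ls^2)\le N^{\delta/4}$, and put $y=ug(H)$. Cauchy's formula on these two lines, Lemma~\ref{lem:res} and Markov's inequality give $\|y\|_\infty\le N^{\delta/3-1/2}$ w.h.p.

Let $w$ be the projection of $y$ on the eigenvectors with $\mu_k>t''$. Then $\|y-w\|\le1/N$, so $\|w\|_\infty\le2N^{\delta/3-1/2}$. Since $t''>1$ and $\|uH-u\|=o(1)$, we also have $|\ip wu|=o(1)\|w\|$. Proposition~\ref{prop:dec} now gives
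\[
t''\|w\|^2\le wHw^\top\le(t'+o(1))\|w\|^2+C\sum_{i:V_i\ge t'}w_i^2.
\]
Hence $\|w\|^2\le CK(t')\|w\|_\infty^2$. Finally $\sum_{\mu_k\ge t}m_k\le9\|w\|^2$.
\end{proof}

\begin{proposition}[The slowest modes miss the classes]\label{prop:slow}
Let $\kappa<1$, fix $0<\delta<1-\kappa$, and put $K_0=\lfloor N^{1-\kappa-\delta}\rfloor$. Then w.h.p.\ $\mu_{K_0}\ge1$ and
\[
m_1+\dots+m_k\le N^{\delta-1}k\qquad\text{for all }k\le K_0.
\]
\end{proposition}

\begin{proof}
Choose an integer $q$ with $\delta':=(1-\kappa)/q\le\delta/7$. For $0\le l\le q$ define $t_l$ by $J(t_l)=\kappa+l\delta'$, and put $N_l=N^{1-J(t_l)}$. Thus $t_0=1$ and $N_q=1$. By~\eqref{eq:K}, w.h.p.
\[
N_{l+1}\le K(t_l)\le N^{\delta'}N_l\qquad(0\le l<q).
\]
We may also assume the conclusion of Lemma~\ref{lem:overlap}, with exponent $\delta'$, for all consecutive grid points above $1$.

Given $k\le K_0$, take the largest $l\le q$ with $k\le N_l$. Then $l\ge7$ and $N_l\le N^{\delta'}k$. Since $K(t_{l-1})\ge k$, inequality~\eqref{eq:count} gives $\mu_k\ge t_{l-2}>1$. Therefore
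\[
m_1+\dots+m_k\le N^{\delta'-1}K(t_{l-3})\le N^{5\delta'-1}N_l\le N^{6\delta'-1}k.\qedhere
\]
\end{proof}

\section{Power against permutation null models}

We now express diffusion distance through quadratic forms and combine this with the spectral estimates.

\subsection{Quadratic statistics}

Call a symmetric matrix $M$ \emph{standard} if $\ee M=0$, $\tr M=0$ and $\|M\|_F=1$. For a symmetric stochastic $P$ determined by $G$, put
\[
M_n=\Pi P^{2n},\qquad\bar g_n=\frac{\tr M_n}{N-1},\qquad M_n^\circ=M_n-\bar g_n\Pi.
\]
If $M_n^\circ\ne0$, then $\widehat M_n=M_n^\circ/\|M_n^\circ\|_F$ is standard. Since $\|fP^n-\tau\|$ is nonincreasing in $n$,
\begin{equation}\label{eq:quad}
\diff_\epsilon(f)>n\iff XM_n^\circ X^\top\ge\epsilon^2S^2-\bar g_n\|X\Pi\|^2.
\end{equation}
The threshold on the right is $\mathcal F$-measurable and is unchanged by rearranging the data. If $M_n^\circ=0$, the event is the same for $f$ and $f_\pi$, so such $n$ can be ignored when proving blindness.

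\begin{lemma}[Moments under exchangeability]\label{lem:mom}
Take as blocks either the whole node set or the two classes. Let the pairs $(y_i,y_i')$ be exchangeable within blocks, with $\E y_i^2\le v$ and $|y_i'|\le2$. Let $w$ be a vector and $B$ a symmetric matrix. Suppose that $w$, each row of $B$, and the diagonal of $B$ all sum to zero over each block. Then, with an absolute constant $C_0$,
\[
\E\ip yw^2\le2v\|w\|^2,\qquad\E(yBy'^\top)^2\le C_0v\|B\|_F^2.
\]
\end{lemma}

\begin{proof}
For $i\ne j$ the moment $\E y_iy_j$ depends only on the blocks of $i$ and $j$. Hence $\E\ip yw^2=\sum_iw_i^2(\E y_i^2-\E y_iy_{i^*})$, where $i^*\ne i$ lies in the block of $i$. This gives the first bound.

Fix the blocks of $i,j,k,l$. The moment $\E y_iy_j'y_ky_l'$ has absolute value at most $4v$ and depends only on which indices coincide. By M\"obius inversion it is a linear combination, with coefficients $O(v)$, of the indicators that the indices are constant on the parts of a given partition of the four positions. Multiply by $B_{ij}B_{kl}$ and sum. A partition with a singleton contributes zero by the condition on rows. The indicator of $i=j,\ k=l$ contributes zero by the condition on the diagonal. Each of the three remaining indicators contributes at most $\|B\|_F^2$.
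\end{proof}

\begin{proposition}[Criterion for blindness]\label{prop:blind}
Let $\alpha=o(N^{-1/4})$, and let $\omega=\omega_N\le1$ satisfy $N\alpha^2\omega\to0$. Then
\[
\sup_{M,x}\bigl|\PP(XMX^\top\ge x\mid\mathcal V)-\PP(X_\pi MX_\pi^\top\ge x\mid\mathcal V)\bigr|\to0
\]
in probability, where the supremum is over real $x$ and standard $M$ with $\|uM\|\le\omega$.
\end{proposition}

The proof is in Appendix~\ref{app:blind}. Since $G$ is independent of $X$, the proposition applies to matrices determined by $G$, with $\mathcal F$ in place of $\mathcal V$.

\begin{proposition}[Criterion for consistency]\label{prop:cons}
\leavevmode
\begin{itemize}
\item[(a)] Let $M$ be a standard matrix determined by $G$. Suppose that $\|uM\|^2\le C\,uMu^\top$ w.h.p.\ and that $N\alpha^2uMu^\top\to\infty$ in probability. Then $XMX^\top\to\infty$ in probability, and this statistic is consistent.
\item[(b)] Put $\Theta_n=uM_nu^\top/\|M_n\|_F$. If $\min\{\sqrt N,N\alpha^2\}\,\Theta_n\to\infty$ in probability for some $n=n_N$, then $P$ is consistent.
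\end{itemize}
\end{proposition}

\begin{proof}
(a) Put $m=N\alpha^2uMu^\top$. Conditioning on $G$ and using Lemma~\ref{lem:mom},
\[
XMX^\top=\frac m4+\alpha\sqrt N\ip{uM}\xi+\xi M\xi^\top=\frac m4+O_P(\sqrt m)+O_P(1).
\]
The same lemma gives $\PP_\pi(X_\pi MX_\pi^\top\ge x_0)\le\ell$ for $x_0=\sqrt{C_0/\ell}$.

(b) We have $\bar g_n\le\|M_n\|_F/\sqrt{N-1}\le\frac12uM_nu^\top$ w.h.p. Hence $uM_n^\circ u^\top\ge\bar g_n$ and $u\widehat M_nu^\top\ge\Theta_n/2$. Every eigenvalue $x$ of $M_n^\circ$ is at least $-\bar g_n$, so $x^2\le\|M_n^\circ\|_F(x+2\bar g_n)$. It follows that $\|u\widehat M_n\|^2\le3u\widehat M_nu^\top$, and (a) applies to $\widehat M_n$. Choose the tolerance
\begin{equation}\label{eq:eps}
\epsilon^2=S^{-2}\bigl(\bar g_n\|X\Pi\|^2+x_0\|M_n^\circ\|_F\bigr).
\end{equation}
By~\eqref{eq:quad}, $\diff_\epsilon(f)>n$ w.h.p., while $\PP_\pi(\diff_\epsilon(f_\pi)>n)\le\ell$.
\end{proof}

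\subsection{The detection exponent}

\begin{lemma}[Chains without traps]\label{lem:notrap}
Let $\phi$ be a monotone rule, and suppose that $\max_iV_i\le1-\delta$ w.h.p.\ for some fixed $\delta\in(0,1)$. Then $P$ is consistent whenever $\alpha\sqrt N\to\infty$.
\end{lemma}

\begin{proof}
Proposition~\ref{prop:dec} gives $\mu_1=1+o(1)$, $\mu_2\le1-\delta+o(1)$ and $\sum_km_k(\mu_k-1)^2=o(1)$. Thus $m_1\to1$. Using also $\lambda_k\ge-C\theta\eta$, for $k\ge2$ we have
\[
|\lambda_k|\le\lambda(1-\delta/2)\le(1-a\theta\delta/3)\lambda_1.
\]
Take $n=N$. Since $\theta N\ge\sqrt N$ for large $N$, we get $\|M_n\|_F=(1+o(1))\lambda_1^{2n}$. Hence $\Theta_n\to1$, and Proposition~\ref{prop:cons}(b) applies.
\end{proof}

\begin{theorem}[Sharp exponent over all tolerances]\label{thm:main}
In either regime of Definition~\ref{def:crit}, put
\[
r=\frac{1+\min\{\kappa,1\}}4.
\]
For every fixed $\delta>0$, the chain $P$ is blind if $\alpha\le N^{-r-\delta}$ and consistent if $\alpha\ge N^{-r+\delta}$. If $\kappa>1$, it is consistent whenever $\alpha\sqrt N\to\infty$.
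\end{theorem}

\begin{proof}
We may assume that $\delta$ is small. All estimates below hold w.h.p.

\medskip\noindent\textbf{Blindness.}
If $\kappa\ge1$, apply Proposition~\ref{prop:blind} with $\omega=1$ and use~\eqref{eq:quad}. Let $\kappa<1$, and take $K_0$ from Proposition~\ref{prop:slow}. We claim that
\begin{equation}\label{eq:key}
\|uM_n^\circ\|^2\le\frac C{K_0}\|M_n^\circ\|_F^2\qquad\text{for all }n\ge1,
\end{equation}
with $C$ independent of $n$. Since $N\alpha^2\le N^{(1-\kappa)/2-2\delta}=o(\sqrt{K_0})$, blindness then follows from Proposition~\ref{prop:blind} with $\omega=\sqrt{C/K_0}$.

Reorder the eigenvectors so that $x_k=|\lambda_k|$ is nonincreasing. The first $K_0$ keep their places, because $\lambda_{K_0}\ge a\theta$ and every negative eigenvalue is $o(\theta)$. Proposition~\ref{prop:slow} and $\sum_km_k=1$ give
\[
m_1+\dots+m_k\le k/K_0\qquad\text{for every }k.
\]
Put $g_k=x_k^{2n}-\bar g_n$. Then $\|M_n^\circ\|_F^2=\sum_kg_k^2$ and $\|uM_n^\circ\|^2=\sum_km_kg_k^2$. The positive parts $(g_k)_+$ are nonincreasing, so summation by parts gives
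\[
\sum_km_k(g_k)_+^2\le\frac1{K_0}\sum_kg_k^2.
\]

For the negative parts we use convexity. Define $x_*\ge0$ by $x_*^{2n}=\bar g_n$. Let $D$ be the slope of the chord of $x^{2n}$ between $\min_kx_k$ and $x_*$. Convexity gives $|g_k|\ge D|x_k-x_*|$ for all $k$. All the $x_k$ lie within $C\theta$ of $1-a$, so $(g_k)_-\le CD\theta$. At least $K_0$ of the $x_k$ are at least $\lambda(1)$. By~\eqref{eq:count} and~\eqref{eq:K}, all but $o(N)$ of them are at most $\lambda(1/2)$. One of these two groups lies at distance at least $a\theta/4$ from $x_*$. Hence
\[
\sum_kg_k^2\ge K_0D^2(a\theta/4)^2\ge\frac{K_0}C\max_k(g_k)_-^2\ge\frac{K_0}C\sum_km_k(g_k)_-^2.
\]
This proves~\eqref{eq:key}.

\medskip\noindent\textbf{Consistency when $\kappa\le1$.}
Put
\[
\rho=\frac{a\theta}{\lambda(1)}\in(0,1],\qquad n=\Bigl\lceil\frac{J'(1)\log N}{4\rho}\Bigr\rceil.
\]
Since $\lambda(t)/\lambda(1)=1+\rho(t-1)$, for bounded $t\ge0$ we have
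\begin{equation}\label{eq:tilt}
\lambda(t)^{4n}\le CN^{J'(1)(t-1)}\lambda(1)^{4n}.
\end{equation}
Fix a small $\delta'$ such that $t_*/\delta'$ is an integer. Since $t_*\ge1$, Proposition~\ref{prop:dec} and~\eqref{eq:K} give $\mu_1<t_*+\delta'$. Group the eigenvalues $\mu_k$ into the intervals $[t,t+\delta')$ with $t=0,\delta',\dots,t_*$, placing the negative ones in the first group. By~\eqref{eq:count}, \eqref{eq:K} and the continuity of $J$, the group at $t$ has at most $N^{1-J(t)+\delta'}$ members. Each of them satisfies $|\lambda_k|\le\lambda(t+\delta')$. Convexity gives $J(t)\ge\kappa+J'(1)(t-1)$, so~\eqref{eq:tilt} yields
\[
\|M_n\|_F^2=\sum_k\lambda_k^{4n}\le N^{1-\kappa+(2+J'(1))\delta'}\lambda(1)^{4n}.
\]
On the other hand, Jensen's inequality gives
\[
uM_nu^\top\ge(uPu^\top)^{2n}\ge(1-C\rho\eta)^{2n}\lambda(1)^{2n}=N^{-o(1)}\lambda(1)^{2n}.
\]
Taking $\delta'$ small, we obtain $\Theta_n\ge N^{-(1-\kappa)/2-\delta}$. If $\delta<\kappa/2$ and $\alpha\ge N^{-r+\delta}$, then Proposition~\ref{prop:cons}(b) applies.

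\medskip\noindent\textbf{Consistency when $\kappa>1$.}
If $\kappa<\infty$, then $t_*<1$, and~\eqref{eq:K} gives $K(t)=0$ for any fixed $t\in(t_*,1)$. If $\kappa=\infty$, then $\gamma=0$ and $\|z\|_\infty\le C\theta\to0$, so $\max_iV_i\le o(1)$. In both cases Lemma~\ref{lem:notrap} applies.
\end{proof}

Because $\gamma\le1$, the Metropolis rule has the smallest exponent $r$ among the rules in regime (A). When $\beta<1$, every rule with $\gamma<1$ improves on it by a power of $N$.

\subsection{An optimal acceptance rule}

The next result needs only~\eqref{eq:standing}, so $d\theta^2$ may diverge arbitrarily slowly.

\begin{theorem}[Optimality of the capped rule]\label{thm:capped}
Every symmetric stochastic matrix determined by $G$ is blind if $\alpha\sqrt N\to0$. If $c\in(0,1)$ satisfies $b\,h(1-c)>1$, then the chain with
\[
P_{ij}=\min\Bigl\{\frac1{\max(d_i,d_j)},\ \frac c{\min(d_i,d_j)}\Bigr\}\qquad\text{on edges }ij
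\]
is consistent whenever $\alpha\sqrt N\to\infty$.
\end{theorem}

\begin{proof}
The first claim follows from~\eqref{eq:quad} and Proposition~\ref{prop:blind} with $\omega=1$. The displayed chain is that of the rule capped at $c$. By Lemma~\ref{lem:deg} and a union bound, w.h.p.\ $d_i\ge cd$ for every $i$. Then $\phi(d_i/d)\ge c=a$, so every $V_i\le0$. Apply Lemma~\ref{lem:notrap}.
\end{proof}

A suitable $c$ exists for every $b>1$, and $c=1/2$ works for $b\ge7$. The tolerance is~\eqref{eq:eps} with $n=N$, which requires no knowledge of $d$, $\theta$ or $\alpha$.

\subsection{Comparison with Moran's \texorpdfstring{$I$}{I}}

\begin{proposition}[Threshold for Moran's $I$]\label{prop:moran}
Under~\eqref{eq:standing}, Moran's $I$ with row-standardized weights is blind if $\alpha^4Nd\theta^2\to0$ and consistent if $\alpha^4Nd\theta^2\to\infty$.
\end{proposition}

\begin{proof}
Work on $\mathcal G$. We have $I=X\Pi B\Pi X^\top/\|X\Pi\|^2$, where $B_{ij}=\frac12A_{ij}(d_i^{-1}+d_j^{-1})$. Since $\tr(\Pi B\Pi)=-1$, the matrix $M^\circ=\Pi B\Pi+\Pi/(N-1)$ has trace zero. Given $\mathcal F$, the statistic $I$ is an increasing affine function of $XM^\circ X^\top$.

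The matrix $B-A/d$ obeys the bound on $R$ in~\eqref{eq:R}, and hence~\eqref{eq:Rnorm}. Thus $\|B\|\le C$ and $\|M^\circ-\theta u^\top u\|\le Cd^{-1/2}=o(\theta)$. Also $\|B\|_F^2\asymp N/d\to\infty$, while $\|M^\circ-B\|_F\le C$ because $\Pi B\Pi-B$ has rank at most two. The standard matrix $M=M^\circ/\|M^\circ\|_F$ therefore satisfies
\[
uMu^\top\asymp\|uM\|\asymp\theta\sqrt{d/N}.
\]
Apply Propositions~\ref{prop:blind} and~\ref{prop:cons}(a). For the former, note that $\alpha^4Nd\theta^2\to0$ implies $\alpha=o(N^{-1/4})$.
\end{proof}

\section{Examples}

\subsection{Four tests on one model}

Take $d=(\log N)^2$ and $\theta^2=1/(2\log N)$, so that $\beta=1/4$. Our results give the following thresholds.
\begin{center}
\begin{tabular}{ll}
\toprule
Statistic & Smallest detectable shift\\
\midrule
Moran's $I$ & $(N\log N)^{-1/4}$\\
Diffusion distance, Metropolis rule & $N^{-5/16+o(1)}$\\
Diffusion distance, Barker's rule & $N^{-1/2+o(1)}$\\
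Diffusion distance, capped rule & $N^{-1/2}$\\
\bottomrule
\end{tabular}
\end{center}
At $\alpha=N^{-1/3}$, no tolerance gives the Metropolis test limiting power above its level. The other two chains have power tending to $1$ at a suitable tolerance.

The experiment in~\cite{WW} has $N=40$, $d=11$ and $\theta=9/11$, so $d\,h(\theta)/\log N\approx1.5$. This suggests that it lies on the favorable side of the transition, although our theorems make no claim at that size.

\subsection{The default tolerance}

Weighill and Williams suggest a tolerance of about $0.1/\sqrt N$. Consider the Metropolis rule in regime (A), with $\alpha\to0$. Then $\sqrt N\|f-\tau\|\to1/\sqrt3$ in probability, and $\|\Pi P\|\le C\theta\to0$ w.h.p. At the suggested tolerance, w.h.p.\ every rearrangement of $f$ therefore has diffusion distance exactly $1$, and the $p$-value is $1$. The strict tail $\PP_\pi(\diff_\epsilon(f_\pi)>\diff_\epsilon(f))$ considered in~\cite[Section 4.3]{WW} is then $0$, even when $\alpha=0$. On these graphs one must count ties and use a different tolerance, such as~\eqref{eq:eps}.

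\appendix

\section{Proof of Lemma~\ref{lem:res}}\label{app:res}

\textbf{Concentration of one row.}
For each $\delta>0$ there is $C_\delta$ such that, for any node $i$ and any fixed real vector $x$,
\begin{equation}\label{eq:row}
\PP\Bigl(\Bigl|\sum_jW_{ij}x_j\Bigr|>d\theta\,m\Bigr)\le2N^{-3},\qquad m:=\delta\|x\|_\infty+C_\delta\frac{\|x\|}{\sqrt N}.
\end{equation}
To see this, assume $x\ne0$ and choose a constant $L$ with $Ld\theta^2\ge6\log N$. We have $\E\exp(tW_{ij})\le\exp(p_{ij}t^2\exp|t|)$ for real $t$. The exponential Markov inequality with parameter $L\theta/m$ bounds each tail by
\[
\exp\bigl(-Ld\theta^2+2d\theta^2L^2\exp(L/\delta)/C_\delta^2\bigr).
\]
This is at most $N^{-3}$ when $C_\delta$ is large.

\medskip\noindent\textbf{Deleting one node.}
Put $y=u(\zeta-H)^{-1}$ and fix $i$. The subscript $-i$ means that coordinate $i$ is removed. Let $P'$ be the chain with rule $\phi$ on the graph $G-i$, and define
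\[
H'=\frac{P'-(1-a)\Id-a\,\ee_{-i}^\top\ee_{-i}}{a\theta},\qquad y'=u_{-i}(\zeta-H')^{-1},\qquad\Delta=H_{-i,-i}-H'.
\]
The vector $y'$ is independent of the edges at $i$. Both $\|y\|$ and $\|y'\|$ are at most $1/s$. The coordinates other than $i$ of the equation $y(\zeta-H)=u$ give
\begin{equation}\label{eq:loo}
(y_{-i}-y')(\zeta-H')=y_iH_{i,-i}+y_{-i}\Delta.
\end{equation}

Work on $\mathcal G$. Proposition~\ref{prop:dec} gives $\|H_{i,-i}\|\le N^{-1/2}+\|E\|\le C\eta$. Deleting $i$ lowers the degree of $j$ by $A_{ij}$. So for distinct $j,k\ne i$,
\[
|P_{jk}-P'_{jk}|\le\frac C{d^2}A_{jk}(A_{ij}+A_{ik}),\qquad|P_{kk}-P'_{kk}|\le P_{ki}+\sum_{j\ne i,k}|P_{jk}-P'_{jk}|.
\]
The column sums $c_k=\sum_j|\Delta_{jk}|$ therefore satisfy
\[
c_k\le\frac C\theta\Bigl(\frac{A_{ik}}d+\frac{(A^2)_{ik}}{d^2}\Bigr).
\]
Hence $\max_kc_k\le C/(\theta d)$ and $\sum_kc_k\le C/\theta$, so $\sum_kc_k^2\le C\eta^2$. Thus $\|y_{-i}\Delta\|\le C\eta\|y\|_\infty$, and~\eqref{eq:loo} yields
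\begin{equation}\label{eq:close}
\|y_{-i}-y'\|\le\frac{C\eta}s\|y\|_\infty.
\end{equation}
In particular $\|y'\|_\infty\le2\|y\|_\infty$ for large $N$.

\medskip\noindent\textbf{The remaining coordinate.}
We have $(\zeta-H_{ii})y_i=u_i+\sum_{j\ne i}H_{ij}y_j$, where
\[
H_{ij}=u_iu_j+\frac{W_{ij}}{d\theta}+\frac{R_{ij}}{a\theta}.
\]
Since $\|z\|_\infty\le C\theta$, inequality~\eqref{eq:R} gives $|R_{ij}|/\theta\le C(p_{ij}+W_{ij})/d$. Using $|\zeta-H_{ii}|\ge s$ and $\theta\le1$, we obtain
\[
s|y_i|\le\frac C{s\sqrt N}+\frac C{d\theta}\Bigl(\Bigl|\sum_{j\ne i}W_{ij}y_j\Bigr|+\Bigl|\sum_{j\ne i}W_{ij}|y_j|\Bigr|\Bigr).
\]
By~\eqref{eq:close} and $\|W\|\le C\sqrt d$, replacing $y$ by $y'$ on the right costs at most $C\eta^2\|y\|_\infty/s$. Conditionally on $G-i$, apply~\eqref{eq:row} to the real part, the imaginary part and the entrywise modulus of $y'$. Take a union bound over $i$. Outside an event of probability at most $6N^{-2}$, on $\mathcal G$ we have
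\[
s\|y\|_\infty\le\frac{C(1+C_\delta)}{s\sqrt N}+C\Bigl(\delta+\frac{\eta^2}s\Bigr)\|y\|_\infty,
\]
with $C$ independent of $\delta$. Choose $\delta$ with $C\delta\le s/4$. For large $N$ this gives $\|y\|_\infty\le C_s/\sqrt N$. On the exceptional event use $\|y\|_\infty\le1/s$. None of the bounds depends on the real part of $\zeta$. \qed

\section{Proof of Proposition~\ref{prop:blind}}\label{app:blind}

We couple $X$ with a uniform rearrangement of the same values, show that the two quadratic forms are close, and finish with an anticoncentration bound.

\medskip\noindent\textbf{The coupling.}
Call a value \emph{high} if it exceeds $(1-\alpha)/2$, \emph{low} if it is below $-(1-\alpha)/2$, and \emph{middle} otherwise. The density of $X$ is constant on its support. Given $\mathcal V$, the vector $X$ is therefore uniform over the arrangements that put all high values in $\mathcal C_+$ and all low values in $\mathcal C_-$. The numbers of high and low values are each $\mathrm{Binomial}(N/2,\alpha)$. We may assume that their sum is at most $N/2$, since this holds w.h.p.\ and is determined by $\mathcal V$.

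Let $Y$ be a uniform arrangement of $\mathcal V$. Swap each misplaced high or low value with a middle value of $Y$ in the other class, choosing the partners uniformly without replacement. Our assumption ensures that there are enough partners. The law of the result is invariant under class-preserving permutations of the nodes and under permutations of the middle values. Together these act transitively on the allowed arrangements. So the result has the conditional law of $X$, and we call it $X$.

\medskip\noindent\textbf{Estimates that do not involve $M$.}
Let $D$ be the number of coordinates where $X$ and $Y$ differ. Then $\E D\le2N\alpha$. Lemma~\ref{lem:mom} gives $\ip Yu=O_P(1)$. Let $\Pi_\pm$ be the orthogonal projection on the vectors that are supported on $\mathcal C_\pm$ and sum to zero. We claim that
\begin{equation}\label{eq:var}
\|X\Pi_\pm\|^2-\|Y\Pi_\pm\|^2=o_P(\sqrt N).
\end{equation}

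For any vector $x$ we have $\|x\Pi_\pm\|^2=\sum_{\mathcal C_\pm}x_i^2-\frac12(\ip x\ee\pm\ip xu)^2$. For both $X$ and $Y$, the subtracted term is $O_P(1+N\alpha^2)=o_P(\sqrt N)$. Let $n_+$ and $n_-$ count the misplaced high and low values of $Y$. These counts have the same law, with mean and variance at most $N\alpha$. Given the types of all entries of $Y$ and the swaps, the entries are independent and uniform on their respective intervals. The high and low intervals are reflections of each other. Hence $\sum_{\mathcal C_+}(X_i^2-Y_i^2)$ has conditional mean $O(|n_+-n_-|)$ and conditional variance $O(n_++n_-)$. It is thus $O_P(\sqrt{N\alpha})=o_P(\sqrt N)$. The sum over $\mathcal C_-$ is its negative. This proves~\eqref{eq:var}.

Consequently, if $L\to\infty$ slowly enough, the event
\[
\mathcal E=\Bigl\{D\le LN\alpha,\quad|\ip Yu|\le L,\quad\bigl|\|X\Pi_\pm\|^2-\|Y\Pi_\pm\|^2\bigr|\le\sqrt N/L\Bigr\}
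\]
holds w.h.p. So $\PP(\mathcal E\mid\mathcal V)\to1$ in probability. Given $\mathcal V$ and $\mathcal E$, the pairs $(X_i,Y_i)$ are exchangeable within classes, and
\[
\E[(X_i-Y_i)^2\mid\mathcal V,\mathcal E]\le8L\alpha,\qquad|\ip{X-Y}u|\le2L\alpha\sqrt N.
\]

\medskip\noindent\textbf{Comparing the quadratic forms.}
Let $M$ be standard with $\|uM\|\le\omega$. Put $\Pi'=\Pi_++\Pi_-=\Pi-u^\top u$ and
\[
c_\pm=\frac{\tr(M\Pi_\pm)}{N/2-1},\qquad c_0=uMu^\top,\qquad w=uM\Pi',\qquad B=\Pi'M\Pi'-c_+\Pi_+-c_-\Pi_-.
\]
Then $|c_\pm|\le C/\sqrt N$, $|c_0|\le\omega$, $\|w\|\le\omega$ and $\|B\|_F\le1$. The pair $w,B$ satisfies the hypotheses of Lemma~\ref{lem:mom} with the classes as blocks. Expanding gives
\begin{align*}
XMX^\top-YMY^\top={}&(X-Y)B(X+Y)^\top+\sum_\pm c_\pm\bigl(\|X\Pi_\pm\|^2-\|Y\Pi_\pm\|^2\bigr)\\
&+2\ip{X-Y}u\ip Xw+2\ip Yu\ip{X-Y}w+c_0\bigl(\ip Xu^2-\ip Yu^2\bigr).
\end{align*}
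Apply Lemma~\ref{lem:mom} to the terms containing $B$ or $w$, and the definition of $\mathcal E$ to the others. We obtain
\begin{equation}\label{eq:couple}
\E\bigl[|XMX^\top-YMY^\top|\bigm|\mathcal V,\mathcal E\bigr]\le\frac CL+CL^2\bigl(\sqrt\alpha+\omega\alpha\sqrt N+\omega N\alpha^2\bigr).
\end{equation}
Since $(\omega\alpha\sqrt N)^2\le\omega N\alpha^2\to0$, the right side tends to $0$ if $L$ grows slowly enough. It does not depend on $M$.

\medskip\noindent\textbf{Anticoncentration.}
Let $\xi'$ be an independent copy of $\xi$. Let $Y'$ arrange the values in $\mathcal V$ in the same relative order as the entries of $\xi'$. Given $\mathcal V$, the vector $Y'$ has the law of $Y$, and the pairs $(Y_i',\xi_i')$ are exchangeable. The order statistics of $X$ are within $\alpha/2$ of those of $\xi$. The Glivenko--Cantelli theorem therefore gives $\E[(Y_1'-\xi_1')^2\mid\mathcal V]=o_P(1)$. By Lemma~\ref{lem:mom} with one block,
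\begin{equation}\label{eq:iid}
\sup_{M\text{ standard}}\E\bigl[(Y'MY'^\top-\xi'M\xi'^\top)^2\bigm|\mathcal V\bigr]=o_P(1).
\end{equation}

The variance of $\xi'M\xi'^\top$ is $\frac1{72}\sum_{i\ne j}M_{ij}^2+\frac1{180}\sum_iM_{ii}^2\ge\frac1{180}$. The Carbery--Wright inequality~\cite{CW} states that, under any log-concave law, a nonzero polynomial $Q$ of degree at most two satisfies $\PP(|Q|\le\delta(\E Q^2)^{1/2})\le C\sqrt\delta$, with $C$ absolute. Apply it to $\xi'M\xi'^\top-x$ and use~\eqref{eq:iid}. For each fixed $\delta>0$,
\[
\sup_{M,x}\PP\bigl(|YMY^\top-x|\le\delta\bigm|\mathcal V\bigr)\le C\sqrt\delta+o_P(1).
\]
If exactly one of $XMX^\top$ and $YMY^\top$ is at least $x$, then either they differ by more than $\delta$ or $|YMY^\top-x|\le\delta$. By~\eqref{eq:couple} and Markov's inequality, the supremum in the proposition is at most $C\sqrt\delta+o_P(1)$. Let $\delta\to0$. \qed

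\end{document}
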